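\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Deterministic False-name-proof Auctions with Bid Withdrawal\\
Have Average-Case Efficiency Ratio $\Theta(1/\sqrt m)$\\
under Known Independent Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Conitzer showed, under a mild condition, that combinatorial auctions on $m$ items that are {\em false-name-proof with withdrawal (FNPW)} have worst-case efficiency ratio at most $1/m$. They noted that such auctions might still do well on most inputs. We determine how well. For all known independent priors over monotone valuations, there is a deterministic FNPW mechanism that obtains a $1/(8\sqrt m)$ fraction of the expected optimal welfare. This is optimal up to a constant factor, even for i.i.d.\ single-minded agents with uniformly random bundles and values (the hard instance has $2^{O(\sqrt m)}$ agents). On the same instance, if all values and bids are capped at $1$, a mechanism that is false-name-proof {\em without} withdrawal is nearly efficient, while the bound for FNPW still holds.
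\end{abstract}

\section{Introduction}

An Internet auctioneer sees accounts rather than people. Yokoo {\em et al.}~\cite{YSM04} observed that a bidder in a combinatorial auction can profit from operating several accounts, and called a mechanism {\em false-name-proof (FNP)} if one truthful bid is always optimal. An account is also easy to abandon. Guo and Conitzer~\cite{GC} therefore introduced {\em false-name-proofness with withdrawal (FNPW)}, under which one truthful bid must remain optimal for a bidder who can walk away from some of her accounts once the results are announced.

\begin{example}\label{ex:path}
There are four items, and we run the VCG mechanism. Agent $1$ bids $2$ on $\{B,C\}$. Agent $2$ has value $1$ for $\{C,D\}$, so she loses if she is truthful. Suppose that she adds a false-name bid of $3$ on $\{A,B\}$. Both of her bids now win. The true bid pays $0$ and the false bid pays $1$. If she must honor both, she gains nothing. If she can abandon the false bid, she gains $1$.
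\end{example}

In the worst case, both conditions are expensive, and about equally so. Under a condition called independence of irrelevant good (IIG), the worst-case efficiency ratio with $m$ items is at most $\frac{2}{m+1}$ for FNP~\cite{Iwasaki10} and at most $\frac1m$ for FNPW~\cite{GC}. The ratio $\frac1m$ is attained by the Set mechanism, which sells all the items as one lot in a Vickrey auction.

These bounds come from a few carefully chosen profiles, and Guo and Conitzer point out that their bound leaves room for FNPW mechanisms that usually perform well. They also compare several mechanisms experimentally on random valuations for two items. This suggests a question. Suppose that the agents' types are independent, and that the designer knows their distributions. What fraction of the expected optimal welfare can an FNPW mechanism obtain?

For deterministic mechanisms, the best possible guarantee is $\Theta(1/\sqrt m)$. The obstacle is visible in Example~\ref{ex:path}. Under FNPW, a bid that loses to one rival cannot be rescued by a third bid that eliminates the rival, since the third bid might be fake. Losing bids therefore continue to block other bids. We show that on uniformly random instances this destroys almost all of the welfare, however the mechanism is tuned. We then give a new mechanism which, together with Set, matches the bound for all independent priors.

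\section{Related Research and Contributions}

Our upper bound uses the ``uniform'' distribution that Sandholm~\cite{Sandholm02} used to test winner determination algorithms: each agent wants $d$ random items and has a uniform value in $[0,1]$. For $d=\lfloor\sqrt m\rfloor$ and a suitable number $2^{O(\sqrt m)}$ of agents, every deterministic FNPW mechanism serves $O(1)$ agents in expectation, while the expected optimum is $\Omega(\sqrt m)$. Smaller auctions also suffer. For fixed $d$ and large $m$, a sufficiently large linear number of agents brings the best ratio arbitrarily close to $1/d$, which the Minimal Bundle (MB) mechanism~\cite{Yokoo03} attains up to the same error.

We then compare FNP with FNPW on these instances. If the type space consists of all valuations bounded by $1$, an FNP mechanism is nearly efficient. So on this type space the two conditions are separated by a factor of order $\sqrt m$, whereas the worst-case bounds above differ by less than a factor of $2$.

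\begin{table}[h]
\centering\small
\caption{Efficiency ratios of deterministic mechanisms. The last two columns are proved here; $\delta\in(0,\frac18]$ is any constant, and $U_\delta$ is the uniform prior of Definition~\ref{def:uniform}.}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
 & Worst case, & Prior $U_\delta(m,\lfloor\sqrt m\rfloor)$, & Guarantee over all known\\
 & under IIG & values capped at $1$ & independent priors\\
\hline
FNP & $\le 2/(m+1)$ \cite{Iwasaki10} & $\ge 1-5\delta$ & $\Omega(1/\sqrt m)$\\
\hline
FNPW & $1/m$ \cite{GC} & $\Theta(1/\sqrt m)$ & $\Theta(1/\sqrt m)$\\
\hline
\end{tabular}
\end{table}

Our positive result uses the {\em total shortfall (TS)} mechanism, which is FNPW for all monotone valuations. Its prices are VCG prices with item reserves, plus an entry fee that depends on the other bids. The use of such a fee comes from the GM-SMA mechanism~\cite{YMI06}, which turned out not to be FNP~\cite{Todo09}, and from the automated design technique of~\cite{GC}, which defines the fee by a recursion over subsets of agents. Our fee has a closed form and yields a mechanism that this technique cannot produce. The reserves come from an ex ante relaxation, a standard tool in Bayesian mechanism design~\cite{Alaei14}, and the split into small and large bundles at size about $\sqrt m$ is familiar from~\cite{LOS02}.

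Other work avoids the worst-case bounds by changing the solution concept. Alkalay-Houlihan and Vetta~\cite{AV14} bound the welfare of pure Nash equilibria of VCG with false names. Gafni {\em et al.}~\cite{GLT20} ask when truthful bidding is a Bayes--Nash equilibrium of VCG with false names and two identical items. We keep dominant strategies, and use the prior only to select and evaluate the mechanism.

Two ideas behind the upper bound have precedents elsewhere. Bounding an agent's share by her share in a small subpopulation is the method of Immorlica {\em et al.}~\cite{IMM08} for cross-monotonic cost sharing. Lemma~\ref{lm:dense} is a variant of the rectangle bound of Babai {\em et al.}~\cite{BFS86} for disjointness of random sets of size $\sqrt m$. We prove the version that we need, which covers other set sizes and has a sharp leading constant.

Our upper bound also covers lotteries over deterministic FNPW mechanisms. For mechanisms that are FNPW only in expectation, Appendix~\ref{sec:random} proves the weaker bound $O(m^{-1/3})$; we do not determine the optimal ratio for that class.

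\section{Formalization}

Our notation follows~\cite{GC}.
\begin{itemize}
\item $G$ is the set of $m$ items.
\item A type $\theta$ specifies a value $v(\theta,S)$ for each $S\subseteq G$. Values are monotone in $S$, and $v(\theta,\emptyset)=0$. Utility is value minus payment.
\item $\Theta$ is the space of possible types and reports. It contains all types unless we say otherwise.
\item $(S,x)$, for $S\neq\emptyset$, is the single-minded type with value $x$ for supersets of $S$ and value $0$ for other bundles. Such an agent is {\em served} if she receives a superset of $S$.
\item $O$ denotes a set of agents, or the multiset of their reports.
\end{itemize}

A mechanism measurably maps every finite list of reports to disjoint bundles and payments. We impose the following conditions.
\begin{itemize}
\item It is strategy-proof and individually rational, and payments are nonnegative.
\item It is symmetric over the agents except for ties. That is, the utility $u(\theta,O)$ of a truthful agent depends only on her type $\theta$ and the multiset $O$ of other reports.
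\item It is deterministic (except in Appendix~\ref{sec:random}).
\end{itemize}
Guo and Conitzer also require symmetry over the items, and consumer sovereignty (a high enough bid can obtain any bundle). Our upper bounds need neither. The mechanisms in our general guarantee satisfy consumer sovereignty, and they are symmetric over the items whenever each agent's distribution is.

We describe specific mechanisms by price functions~\cite{Yokoo03}. An agent facing $O$ is offered each bundle $S$ at a price $\chi(S,O)\ge0$, with $\chi(\emptyset,O)=0$, and receives a bundle that maximizes her reported utility. If the bundles received are always disjoint, then the mechanism is {\em feasible}, and the three conditions above hold.

\begin{definition} {\bf FNP and FNPW~\cite{YSM04,GC}.}
Suppose that an agent of type $\theta$ faces $O$ and submits two disjoint sets of identities $Y$ and $Z$, with arbitrary reports. Identity $i$ is assigned bundle $B_i$ and payment $P_i$. The mechanism is FNPW if we always have
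\[
v\Big(\theta,\bigcup_{i\in Y}B_i\Big)-\sum_{i\in Y}P_i\le u(\theta,O).
\]
It is FNP if this holds whenever the set $Z$ of withdrawn identities is empty.
\end{definition}

These inequalities are required for every $O$, of every size, whatever the prior is.

\begin{definition} {\bf Average-case efficiency ratio.}
A prior $F=F_1\times\dots\times F_n$ draws the types of $n$ agents independently. Let $\OPT$ be the largest total value (welfare) of an allocation, and assume $0<\E[\OPT]<\infty$. The ratio of a mechanism on $F$ is its expected welfare under truthful reporting, divided by $\E[\OPT]$. We write $\rho(m)$ for the infimum, over all $n$ and $F$, of the supremum of this ratio over all FNPW mechanisms.
\end{definition}

The mechanism may depend on $F$, but it is not told which report comes from which $F_i$. Dependence on $F$ is what makes the question new: since a single profile is a prior, a mechanism that ignores $F$ guarantees only its worst-case ratio.

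\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for deterministic mechanisms and all $m$,
\[
\frac{1}{8\sqrt m}\le\rho(m)\le\frac{C}{\sqrt m}.
\]
\end{theorem}

The two inequalities follow from Theorems~\ref{th:guarantee} and~\ref{th:upper}, respectively. The proofs for Sections~\ref{sec:upper}--\ref{sec:ts} are in Appendix~\ref{sec:proofs}.

\section{Average-Case Efficiency Ratio of FNPW Mechanisms}\label{sec:upper}

In this section, $\Theta$ may be any type space that contains the types $(S,x)$ with $x\in[0,1]$.

\subsection{Bounding the number of winners}

We use only one consequence of withdrawal, noted in~\cite{GC}: additional agents never raise a truthful agent's utility. Myerson's payment identity~\cite{Myerson81} turns this into a statement about winning.

\begin{lemma}\label{lm:mono}
Fix an FNPW mechanism. The probability $\pi(S,O)$ that $(S,x)$ is served against $O$, for $x$ uniform in $[0,1]$, equals $u((S,1),O)$. It does not increase when agents are added to $O$. Moreover, with $t(S,O)=1-\pi(S,O)$, the agent is served if $t(S,O)<x\le1$ and is not served if $0\le x<t(S,O)$.
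\end{lemma}

A mechanism that knows the prior can favor a family of types that seldom conflict with one another. The next definition says that all such families are rare.

\begin{definition} {\bf Dense conflicts.}
Let $\mu$ be a distribution on types $(S,x)$ in which $x$ is uniform in $[0,1]$ and independent of $S$. For $a,p>0$, we call $\mu$ {\em $(a,p)$-dense} if, for every set $A$ of types with $\mu(A)\ge a$, two independent draws from $\mu$ conditioned on $A$ have intersecting bundles with probability at least $p$.
\end{definition}

\begin{proposition}\label{prop:count}
If $n\ge3$ agents are drawn independently from an $(a,p)$-dense distribution, then every FNPW mechanism serves at most $na+1/p$ of them in expectation.
\end{proposition}

\subsection{Uniformly random bids}

Let $\mu_{m,d}$ be the distribution of $(S,x)$ when $S$ is a uniformly random set of $d$ items and $x$ is independent and uniform in $[0,1]$.

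\begin{lemma}\label{lm:dense}
Let $1\le d\le m/2$, $0<\delta<1$, and $K>e$. Then $\mu_{m,d}$ is $(a,p)$-dense for
\[
a=(e/K)^{\delta d},\qquad p=\frac{(1-\delta)^2}{m/d^2+2K}.
\]
\end{lemma}

We choose $n$ large enough that most items can be packed, but small enough that few agents fall in any given rare family.

\begin{definition}\label{def:uniform} {\bf Uniform prior.}
For $0<\delta\le\frac18$ and $1\le d\le\delta m$, the prior $U_\delta(m,d)$ consists of $n=\lceil m\delta^{-d-2}\rceil$ independent draws from $\mu_{m,d}$.
\end{definition}

\begin{lemma}\label{lm:pack}
Under $U_\delta(m,d)$, with probability at least $1-\delta$, there are at least $(1-2\delta)m/d$ agents with pairwise disjoint bundles and values at least $1-\delta$. Hence $(1-4\delta)m/d\le\E[\OPT]\le m/d$.
\end{lemma}

\begin{theorem}\label{th:upper}
Let $K_\delta=e\,\delta^{-5/\delta}$. The ratio of every deterministic FNPW mechanism on $U_\delta(m,d)$ is at most
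\[
\frac{1+16\delta}{d}+\frac{6K_\delta\, d}{m}.
\]
\end{theorem}

Taking $\delta=\frac18$ and $d=\lfloor\sqrt m\rfloor$ gives the upper bound in Theorem~\ref{th:main} for $m\ge64$; for smaller $m$ it is trivial. We have not optimized the constant. For fixed $\delta$, taking $d=\lceil\log m\rceil$ gives a ratio of $O(1/\log m)$ with polynomially many agents. By averaging, all these bounds hold for lotteries over deterministic FNPW mechanisms.

The leading term $1/d$ is sharp. The MB mechanism is FNPW~\cite{GC}, and on single-minded profiles it serves every agent whose value exceeds those of all the agents whose bundles meet hers.

\begin{proposition}\label{prop:mb}
The ratio of MB on $U_\delta(m,d)$ is at least $(1-2\delta)/d$.
\end{proposition}

Thus, for fixed $\delta$ and $d=o(\sqrt m)$, no mechanism tailored to this prior improves on MB by more than a factor of $1+O(\delta)+o(1)$.

\section{A Type Space on Which FNP Is Much Weaker than FNPW}\label{sec:fnp}

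Let $\Theta_1$ consist of all types with $v(\theta,G)\le1$. It contains the support of the uniform prior, and Theorem~\ref{th:upper} applies to it.

\begin{theorem}\label{th:fnp}
On the type space $\Theta_1$, there is a deterministic FNP mechanism whose ratio on every prior $U_\delta(m,d)$ is at least $1-5\delta$.
\end{theorem}

The mechanism is VCG with a reserve price of $\frac12$ per winner. In VCG, a false identity can lower a price only by winning, and the reserve makes a second winning identity too expensive. This deterrent disappears when the identity need not pay. On $\Theta_1$, therefore, essentially all of the loss in Theorem~\ref{th:upper} is due to withdrawal. The proof of Theorem~\ref{th:fnp} uses the cap on values, and we make no such claim for unbounded types.

\section{Total Shortfall Mechanism}\label{sec:ts}

We return to the space of all monotone valuations. Fix reserve prices $r_s\ge0$ for $s\in G$, and write $r(S)=\sum_{s\in S}r_s$. For an agent $j$, let
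\[
w_j(S)=v(\theta_j,S)-r(S),\qquad w_j^*=\max_{S\subseteq G}w_j(S)\ge0,\qquad \ell_j(S)=w_j^*-w_j(S)\ge0.
\]
We call $\ell_j(S)$ her {\em shortfall}. It measures how much worse $S$ is than what she would buy at the reserve prices if she were alone. For $A\subseteq G$, let $L(A,O)$ be the minimum of $\sum_{j\in O}\ell_j(S_j)$ over pairwise disjoint, possibly empty, bundles $S_j\subseteq A$.

\begin{definition} {\bf Total shortfall mechanism (TS).}
The price of a nonempty bundle $S$ is
\[
\chi(S,O)=r(S)+L(G-S,O).
\]
Given the set $N$ of all reports, TS finds an allocation $(T_j)_{j\in N}$ that attains $L(G,N)$, breaking ties in favor of the largest total value. Agent $i$ receives $T_i$ if $w_i^*\ge L(G,N)$, and nothing otherwise. She pays the price of what she receives.
\end{definition}

Under VCG with reserves, a winner pays for the part of the others' shortfall that she causes. Under TS she pays for all of it, so she cannot shift the blame to a false identity. In Example~\ref{ex:path} with $r=0$, the price of $\{C,D\}$ is $2$ both with and without the false bid.

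\begin{proposition}\label{prop:ts}
For every $r$, TS is feasible, satisfies consumer sovereignty, and is FNPW.
\end{proposition}

The FNPW mechanisms for general valuations in~\cite{GC}, including every output of the automated design technique, have prices that are subadditive over disjoint bundles. TS does not. With two items, $r=0$, and one other agent who values every nonempty bundle at $1$, each item costs $0$ and the pair costs $1$.

TS does well when the agents' favorite bundles are disjoint, since the total shortfall is then zero. We use the reserves to make this likely.

\begin{lemma}\label{lm:prices}
For every prior $F$ and every $q\in(0,1]$, there are reserves $r$ and random bundles $D_i\in\arg\max_S w_i(S)$, with the pairs $(\theta_i,D_i)$ mutually independent, such that
\[
\sum_i\Pr[s\in D_i]\le q\quad\text{for all }s\in G,\qquad\qquad \sum_i\E[v(\theta_i,D_i)]\ge q\,\E[\OPT].
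\]
If every $F_i$ is invariant under permutations of the items, then all the $r_s$ can be taken equal.
\end{lemma}

The random bundles appear only in the analysis. With $q$ of order $1/\sqrt m$, the expected number of contested items is a small constant.

\begin{theorem}\label{th:guarantee}
For every prior $F=F_1\times\dots\times F_n$ over monotone valuations, either the Set mechanism or TS with suitable reserves has ratio at least $1/(8\sqrt m)$ on $F$.
\end{theorem}

Set is FNPW~\cite{GC}, so this completes Theorem~\ref{th:main}. An incorrect prior affects only the welfare guarantee, not the incentives. Like VCG, TS requires exact winner determination, and we make no claim about its running time.

\section{Conclusion}

Knowledge of independent priors allows deterministic FNPW mechanisms an efficiency guarantee of order $1/\sqrt m$, and no more. The limit is already reached on uniformly random bids, where, with capped values, ordinary false-name-proofness costs almost nothing. It remains open whether a polynomial loss can be forced with polynomially many agents, and what the optimal ratio is when FNPW is required only in expectation.

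\begin{thebibliography}{99}
\small
\bibitem{Alaei14} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. {\em SIAM Journal on Computing}, 43(2), 2014.
\bibitem{AV14} C. Alkalay-Houlihan and A. Vetta. False-name bidding and economic efficiency in combinatorial auctions. In {\em AAAI}, 2014.
\bibitem{BFS86} L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In {\em FOCS}, 1986.
\bibitem{BIK07} M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In {\em SODA}, 2007.
\bibitem{GLT20} Y. Gafni, R. Lavi, and M. Tennenholtz. VCG under Sybil (false-name) attacks: A Bayesian analysis. In {\em AAAI}, 2020. arXiv:1911.07210.
\bibitem{GC} M. Guo and V. Conitzer. False-name-proofness with bid withdrawal. arXiv:1208.6501, 2012.
\bibitem{IMM08} N. Immorlica, M. Mahdian, and V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. {\em ACM Transactions on Algorithms}, 4(2), 2008.
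\bibitem{Iwasaki10} A. Iwasaki, V. Conitzer, Y. Omori, Y. Sakurai, T. Todo, M. Guo, and M. Yokoo. Worst-case efficiency ratio in false-name-proof combinatorial auction mechanisms. In {\em AAMAS}, pages 633--640, 2010.
\bibitem{KW12} R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. In {\em STOC}, 2012.
\bibitem{LOS02} D. Lehmann, L. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. {\em Journal of the ACM}, 49(5), 2002.
\bibitem{Myerson81} R. Myerson. Optimal auction design. {\em Mathematics of Operations Research}, 6(1), 1981.
\bibitem{Sandholm02} T. Sandholm. Algorithm for optimal winner determination in combinatorial auctions. {\em Artificial Intelligence}, 135, 2002.
\bibitem{Todo09} T. Todo, A. Iwasaki, M. Yokoo, and Y. Sakurai. Characterizing false-name-proof allocation rules in combinatorial auctions. In {\em AAMAS}, 2009.
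\bibitem{Yokoo03} M. Yokoo. Characterization of strategy/false-name proof combinatorial auction protocols: Price-oriented, rationing-free protocol. In {\em IJCAI}, 2003.
\bibitem{YMI06} M. Yokoo, T. Matsutani, and A. Iwasaki. False-name-proof combinatorial auction protocol: Groves mechanism with submodular approximation. In {\em AAMAS}, 2006.
\bibitem{YSM04} M. Yokoo, Y. Sakurai, and S. Matsubara. The effect of false-name bids in combinatorial auctions: New fraud in Internet auctions. {\em Games and Economic Behavior}, 46:174--188, 2004.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:mono}]
An agent facing $O$ can report truthfully, add any set $Z$ of identities, and withdraw all of $Z$. Therefore
\begin{equation}\label{eq:mono}
u(\theta,O\cup Z)\le u(\theta,O).
\end{equation}
Fix $S$, $O$, and the order of the reports. Let $y(x)$ be $1$ if $(S,x)$ is served and $0$ otherwise, and write $u(x)=u((S,x),O)$. Strategy-proofness gives $u(x')\ge u(x)+(x'-x)y(x)$ for all $x,x'\in[0,1]$. Hence $y$ is nondecreasing and $u(1)-u(0)=\int_0^1y(x)\,dx$. Individual rationality and nonnegative payments give $u(0)=0$. So $\pi(S,O)=u(1)$, which is nonincreasing in $O$ by~\eqref{eq:mono}. Finally, a nondecreasing $\{0,1\}$-valued function on $[0,1]$ with integral $\pi$ equals $0$ below $1-\pi$ and $1$ above it.
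\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Say that $\theta'$ {\em blocks} $\theta=(S,x)$ if $x\le t(S,\{\theta'\})$. If the bundles of $\theta$ and $\theta'$ intersect, then at least one of the two blocks the other. Otherwise, by Lemma~\ref{lm:mono}, both would be served when they are the only agents. Let $b(\theta)$ be the probability that $\theta'\sim\mu$ blocks $\theta$.

If agent $i$, of type $(S_i,x_i)$, is served in the $n$-agent auction, then $x_i\ge t(S_i,\theta_{-i})$, where $\theta_{-i}$ denotes the other reports. Equality has probability zero. Since $t(S_i,\theta_{-i})\ge t(S_i,\{\theta_j\})$ for all $j\ne i$, almost surely no served agent is blocked by another agent. By independence, the expected number of served agents is at most
\[
\E_{\theta\sim\mu}[\varphi(b(\theta))],\qquad\text{where }\varphi(b)=n(1-b)^{n-1}.
\]

For $z\in[0,1]$, let $A=\{\theta:b(\theta)\le z\}$ and $\alpha=\mu(A)$. Writing $y_+=\max\{y,0\}$, we have
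\[
\E[(z-b(\theta))_+]=z\alpha-\int_Ab\,d\mu .
\]
If $\alpha<a$, this is at most $za$. If $\alpha\ge a$, then for independent $\theta,\theta'\sim\mu$,
\[
\int_Ab\,d\mu\ge\Pr[\theta,\theta'\in A,\ \theta'\text{ blocks }\theta]
\ge\tfrac12\Pr[\theta,\theta'\in A,\ \text{their bundles intersect}]\ge\tfrac12p\alpha^2,
\]
and $z\alpha-p\alpha^2/2\le z^2/(2p)$. In both cases,
\begin{equation}\label{eq:hinge}
\E[(z-b(\theta))_+]\le za+\frac{z^2}{2p}.
\end{equation}

Since $n\ge3$, we have $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge0$ on $[0,1]$, so
$\varphi(b)=\int_0^1(z-b)_+\varphi''(z)\,dz$.
Setting $b=0$ gives $\int_0^1z\varphi''(z)\,dz=n$. Integrating over $b\in[0,1]$ gives $\int_0^1\frac{z^2}{2}\varphi''(z)\,dz=1$. Multiplying~\eqref{eq:hinge} by $\varphi''(z)$ and integrating, we obtain $\E[\varphi(b(\theta))]\le na+1/p$.
\end{proof}

The use of two-agent auctions is not essential. For $n\ge6$, split the agents into two halves. Condition on one half, include it in every profile in the proof, and bound the number served in the other half. Adding the two bounds gives $na+2/p$, using only profiles with between $n/2$ and $n$ reports.

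\begin{proof}[Proof of Lemma~\ref{lm:dense}]
Let $\mu_{m,d}(A)\ge a$. Draw a type conditioned on $A$, and list its bundle in uniformly random order as $s_1,\dots,s_d$. Without the conditioning, this sequence would be uniform over all sequences of $d$ distinct items. Its law therefore has density at most $1/a$ with respect to the uniform law, and relative entropy at most $\ln(1/a)=\delta d(\ln K-1)$.

Let $M_j=m-j+1$, and let $\nu_j(s)$ be the conditional probability that $s_j=s$, given $s_1,\dots,s_{j-1}$. By the chain rule, the relative entropy equals
\[
\sum_{j=1}^d\E\sum_s\Big[\nu_j(s)\ln\big(M_j\nu_j(s)\big)-\nu_j(s)+\frac1{M_j}\Big].
\]
Here $s$ ranges over the $M_j$ unused items, so the last two terms sum to zero. Every bracket is nonnegative, because $y\ln y-y+1\ge0$. If $\nu_j(s)>K/M_j$, the bracket is at least $\nu_j(s)(\ln K-1)$. Call position $j$ {\em heavy} if $\nu_j(s_j)>K/M_j$, and {\em light} otherwise. It follows that the expected number of heavy positions is at most $\delta d$.

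Let $R$ be the set of items in light positions, so that $\E|R|\ge(1-\delta)d$. Let $R'$ be the corresponding set for an independent second draw, and let $X=|R\cap R'|$. By the Cauchy--Schwarz inequality,
\[
\E[X]=\sum_{s\in G}\Pr[s\in R]^2\ge(1-\delta)^2d^2/m.
\]
Now fix $R'$ and reveal $s_1,\dots,s_d$ in order. Call position $j$ a hit if it is light and $s_j\in R'$. This is determined by $s_1,\dots,s_j$. Given any history, the next position is a hit with probability at most $dK/M_j\le2dK/m$. So, given the history up to the first hit, the expected number of later hits is at most $2Kd^2/m$. Hence
\[
\E[X]\le\Pr[X>0]\,(1+2Kd^2/m).
\]
The two bounds give $\Pr[X>0]\ge p$, and the bundles intersect whenever $X>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:pack}]
Scan an infinite sequence of independent draws. Accept an agent if her value is at least $1-\delta$ and her bundle avoids all the accepted bundles. Stop after $k=\lceil(1-2\delta)m/d\rceil\le m$ acceptances. Before we stop, more than $2\delta m$ items are free, so the next agent is accepted with probability at least
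\[
\delta\Big(\frac{2\delta m-d}{m}\Big)^d\ge\delta^{d+1}.
\]
The expected number of agents scanned is thus at most $m\delta^{-d-1}\le\delta n$. By Markov's inequality, the first $n$ agents suffice with probability at least $1-\delta$. Therefore $\E[\OPT]\ge(1-\delta)^2(1-2\delta)m/d\ge(1-4\delta)m/d$. On the other hand, at most $m/d$ agents can be served, and each has value at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Apply Lemma~\ref{lm:dense} with $K=K_\delta$, for which $a=\delta^{5d}$. Since $n\le2m\delta^{-d-2}$, $4d-3\ge d$, and $2d^2\le8^d\le\delta^{-d}$, we have
\[
na\le2\delta m\,\delta^{4d-3}\le\delta m/d^2.
\]
For $\delta\le\frac18$ we have $(1-\delta)^{-2}\le1+3\delta\le\frac32$, so $1/p\le(1+3\delta)m/d^2+3K_\delta$. Values are at most $1$. By Proposition~\ref{prop:count}, the expected welfare is therefore at most
\[
(1+4\delta)m/d^2+3K_\delta .
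\]
Divide by $\E[\OPT]\ge(1-4\delta)m/d$, and use $\frac{1+4\delta}{1-4\delta}\le1+16\delta$ and $\frac1{1-4\delta}\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mb}]
Let $c$ be the probability that a random $d$-set meets a fixed $d$-set. Then $1/m\le c\le d^2/m$. An agent with value $x$ is served with probability at least $(1-c(1-x))^{n-1}$. The expected welfare is therefore at least
\[
(1-\delta)\,n\int_{1-\delta}^1(1-c(1-x))^{n-1}dx=(1-\delta)\,\frac{1-(1-c\delta)^n}{c}.
\]
We have $(1-c\delta)^n\le e^{-\delta n/m}\le e^{-1/\delta}\le\delta$. So the expected welfare is at least $(1-2\delta)m/d^2$, while $\E[\OPT]\le m/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fnp}]
Define an agent's net value to be $v(\theta,S)-\frac12$ for $S\ne\emptyset$, and $0$ for $S=\emptyset$. Let $W(A,O)$ be the largest total net value of an allocation of items in $A$ to agents in $O$. The mechanism chooses an allocation of largest total net value, and prices nonempty bundles at
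\[
\chi(S,O)=\tfrac12+W(G,O)-W(G-S,O)\ge\tfrac12.
\]
For every $S$, including $\emptyset$, an agent's utility from buying $S$ is her net value plus $W(G-S,O)-W(G,O)$. Her assigned bundle maximizes this quantity, so the mechanism is feasible.

Consider an agent with a type in $\Theta_1$ who faces $O$ and honors all her identities. If none of them receives any items, her utility is $0$. If at least two do, she pays at least $1$, so her utility is at most $0$. Suppose that exactly one receives a nonempty bundle $S$, and let $Z$ be her other identities. The chosen allocation is optimal and gives nothing to $Z$, so $W(G-S,O\cup Z)=W(G-S,O)$. Also, $W(G,O\cup Z)\ge W(G,O)$. She thus pays at least $\chi(S,O)$, and her utility is at most $u(\theta,O)$. Hence the mechanism is FNP.

Since $x\ge2(x-\frac12)$ for $x\le1$, the welfare is at least twice the largest total net value. On the event of Lemma~\ref{lm:pack}, it is therefore at least $(1-2\delta)^2m/d$. The ratio is at least $(1-\delta)(1-2\delta)^2\ge1-5\delta$.
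\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ts}]
The bundles received are disjoint by construction. We check that each agent receives a utility-maximizing bundle. Write $L=L(G,N)$, and let
\[
g_i(S)=w_i^*-\ell_i(S)-L(G-S,N-\{i\}).
\]
For $S\neq\emptyset$, this is $i$'s utility from buying $S$. Also $g_i(\emptyset)\le0$. The optimality of $(T_j)$ implies that
\begin{equation}\label{eq:rest}
L(G-T_i,N-\{i\})=\sum_{j\ne i}\ell_j(T_j)
\end{equation}
and that $\max_Sg_i(S)=g_i(T_i)=w_i^*-L$. If $w_i^*<L$ or $T_i=\emptyset$, this maximum is at most $0$, so receiving nothing is optimal. Otherwise, $T_i$ is a best nonempty bundle and gives nonnegative utility. Hence TS is feasible. All prices are finite, so a sufficiently high single-minded bid is served. This is consumer sovereignty.

Now let an agent of type $\theta$ face $O$, keep the identities in $Y$, and withdraw those in $Z$. Let $(T_j)$ be the allocation computed for $N=O\cup Y\cup Z$, and let $B$ be the union of the bundles $B_i$ received by the identities in $Y$. If $B=\emptyset$, her utility is $0$. Otherwise, choose $i\in Y$ with $B_i=T_i\ne\emptyset$. Shortfalls are nonnegative, so by~\eqref{eq:rest} this identity pays at least $r(B_i)+\sum_{j\in O}\ell_j(T_j)$. Every other $i'\in Y$ pays at least $r(B_{i'})$. The bundles $T_j$ for $j\in O$ are disjoint subsets of $G-B$. Her total payment is therefore at least
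\[
r(B)+\sum_{j\in O}\ell_j(T_j)\ge r(B)+L(G-B,O)=\chi(B,O).
\]
Her utility is at most $v(\theta,B)-\chi(B,O)\le u(\theta,O)$, so TS is FNPW.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:prices}]
For $r\ge0$, let
\[
f(r)=q\,r(G)+\sum_i\E\Big[\max_S\big(v(\theta_i,S)-r(S)\big)\Big].
\]
This function is finite, convex, continuous, and at least $q\,r(G)$. So it has a minimizer $r$. If every $F_i$ is invariant under item permutations, then so is $f$, and averaging over permutations gives a minimizer with equal coordinates.

Let $\mathcal D_i=\arg\max_Sw_i(S)$, a random family that takes finitely many values. Consider all the ways of drawing each $D_i$ from $\mathcal D_i$, using independent coins and probabilities that depend only on $i$ and $\mathcal D_i$. The resulting vectors $y$, with $y_s=\sum_i\Pr[s\in D_i]$, form a nonempty polytope $\mathcal P$. Let
\[
\mathcal Q=\{y\in\mathbb R^G: y_s\le q\text{ for all }s,\text{ and }y_s=q\text{ whenever }r_s>0\}.
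\]
We claim that $\mathcal P$ meets $\mathcal Q$. If not, strict separation gives a vector $h$ with $\sup_{y\in\mathcal Q}h\cdot y<\min_{y\in\mathcal P}h\cdot y$. The supremum is finite, so $h_s\ge0$ whenever $r_s=0$, and the supremum equals $q\,h(G)$. Thus $r+\varepsilon h\ge0$ for small $\varepsilon>0$. By bounded convergence, the one-sided derivative of $f$ in direction $h$ is
\[
q\,h(G)-\sum_i\E\Big[\min_{S\in\mathcal D_i}h(S)\Big]=q\,h(G)-\min_{y\in\mathcal P}h\cdot y<0.
\]
This contradicts the choice of $r$.

Draw the $D_i$ according to a point of $\mathcal P\cap\mathcal Q$. The first inequality of the lemma then holds, and $\sum_i\E[r(D_i)]=q\,r(G)$. Every allocation has welfare at most $\sum_iw_i^*+r(G)$. Hence
\[
\sum_i\E[v(\theta_i,D_i)]=\sum_i\E[w_i^*]+q\,r(G)\ge q\Big(\sum_i\E[w_i^*]+r(G)\Big)\ge q\,\E[\OPT].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:guarantee}]
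Apply Lemma~\ref{lm:prices} with $q=1/(2\sqrt m)$. Call $D_i$ small if $|D_i|\le\sqrt m/2$, and large otherwise. Let $V_{\rm small}$ and $V_{\rm large}$ be the corresponding parts of $\sum_i\E[v(\theta_i,D_i)]$.

{\em Small bundles.} Let $\mathcal E$ be the event that all the $D_i$ are pairwise disjoint. On $\mathcal E$, they form an allocation with zero shortfall. So $L(G,N)=0$, every agent $i$ receives $T_i$, and by the tie-breaking rule the welfare of TS is at least $\sum_iv(\theta_i,D_i)$.

Condition on $(\theta_i,D_i)$, with $D_i$ small. The probability that another bundle meets $D_i$ is at most $q|D_i|\le\frac14$. The probability that two other bundles meet is at most
\[
\sum_{s\in G}\ \sum_{j<j'}\Pr[s\in D_j]\Pr[s\in D_{j'}]\le\frac{mq^2}{2}=\frac18 .
\]
Thus $\mathcal E$ has conditional probability at least $\frac58$, and TS has expected welfare at least $\frac58V_{\rm small}$.

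{\em Large bundles.} Let $I_i$ indicate that $D_i$ is large. Since $\sum_i\E|D_i|\le mq=\sqrt m/2$, we have $\sum_i\E[I_i]\le1$. The welfare of Set is $\max_iv(\theta_i,G)$, which is at least the average value of the large bundles, if there are any. By independence and Jensen's inequality, its expectation is at least
\[
\sum_i\E\bigg[\frac{I_i\,v(\theta_i,D_i)}{1+\sum_{j\ne i}I_j}\bigg]
\ge\sum_i\frac{\E[I_i\,v(\theta_i,D_i)]}{1+\sum_{j\ne i}\E[I_j]}\ge\frac12V_{\rm large}.
\]

Let $V$ be the larger of the two mechanisms' expected welfares. Then
\[
\frac{\E[\OPT]}{2\sqrt m}\le V_{\rm small}+V_{\rm large}\le\Big(\frac85+2\Big)V\le4V.\qedhere
\]
\end{proof}

\section{Mechanisms That Are FNPW in Expectation}\label{sec:random}

We now allow randomized mechanisms and risk-neutral agents. The allocation must always be feasible, but $u(\theta,O)$ denotes expected utility, and the incentive conditions need hold only in expectation. We only require the mechanism to deter withdrawals that are planned in advance, so the bound below also holds if agents may decide after seeing the outcome.

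The first two assertions of Lemma~\ref{lm:mono} remain true, with the same proof and with $y(x)$ the probability of being served. There is no longer a threshold, so the proof of Proposition~\ref{prop:count} does not apply. We instead adapt a construction with many mutually exclusive groups, known from lower bounds for online selection~\cite{BIK07,KW12}.

\begin{theorem}
For every $m\ge8$, there is a prior with independent, non-identical, single-minded agents on which every mechanism that is FNPW in expectation has ratio at most $18\,m^{-1/3}$.
\end{theorem}

\begin{proof}
By Bertrand's postulate, there is a prime $k$ with $m^{1/3}/2\le k\le m^{1/3}$. Identify $k^3$ of the items with $\{1,\dots,k\}\times\mathbb F_k^2$. For each $g\in\mathbb F_k^k$, create a group of $k$ agents $(g,c)$, $c\in\mathbb F_k$, with bundles
\[
S_{g,c}=\{(j,z,g_jz+c):1\le j\le k,\ z\in\mathbb F_k\}.
\]
Bundles in the same group are disjoint. Bundles in different groups intersect, since lines with different slopes meet. Each agent is independently {\em active} with probability $1/k$, and then has a uniform value in $[0,1]$. Otherwise her value is $0$.

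There are $k^k$ groups, and each is entirely active with probability $k^{-k}$. So with probability at least $1-1/e$ some group is entirely active, and $\E[\OPT]\ge(1-1/e)k/2$.

Let $O_g$ consist of the active agents outside group $g$. By the monotonicity of $\pi$, the expected number of served active agents, and hence the expected welfare, is at most
\[
\Sigma=\sum_{g,c}\frac1k\,\E[\pi(S_{g,c},O_g)].
\]
Now run the mechanism on the active agents only. The probability that $(g,c)$ is the only active member of her group, and is served in this run, is
\[
\frac1k\Big(1-\frac1k\Big)^{k-1}\E[\pi(S_{g,c},O_g)]\ge\frac1{ek}\,\E[\pi(S_{g,c},O_g)].
\]
These events are mutually exclusive, because agents in different groups conflict. Hence $\Sigma\le e$, and the ratio is at most $2e/((1-1/e)k)<9/k\le18\,m^{-1/3}$.
\end{proof}

\end{document}
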